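\documentclass[10pt]{article}
\usepackage{amsfonts,amssymb,amsmath,enumerate}

\newtheorem{Th}{\bf THEOREM}[section]
\newtheorem{Def}{\bf DEFINITION}[section]
\newtheorem{Pro}{\bf PROPOSITION}[section]
\newtheorem{Le}{\bf LEMMA}[section]
\newtheorem{Rq}{\bf REMARK}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\noindent{\sl Proof :} }
\newcommand{\eop}{\hfill$\square$\medskip}

\title{Set-valued gradients of solutions of polynomial Hamilton--Jacobi equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct a Cauchy problem for an equation $u_t+H(t,x,\nabla u)=0$, in a large number of variables, whose nonconvex Hamiltonian and whose initial function are polynomials with rational coefficients. Inside its domain of determinacy, the Lipschitz viscosity solution has a Clarke gradient that is multivalued at every point of an open set. On this set the solution is nowhere $C^1$, is not subanalytic, and has no gradient of bounded variation. In particular it lies outside the domain of Samborski's closed extension of the gradient.
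\end{abstract}

{\bf Key words} : Clarke's gradient, viscosity solutions, nonconvex Hamiltonians, differential games, subanalytic functions.

{\bf AMS Subject Classification} : 35F21, 49L25, 49J52, 49N70, 32B20.

\setcounter{section}{-1}
\section{Introduction.}

Samborski [17] obtained Clarke's gradient $\partial_C$ as the closure of the classical gradient in a space of set-valued maps. The price is a restricted domain $\Delta_{cm}$: for $f\in\Delta_{cm}$ the set $\partial_Cf(x)$ is a single point for a comeager set of $x$. The same holds in the related classes of Borwein and Moors [3]. Lipschitz functions without this property are well known [15]. One hopes, however, that they do not arise from variational problems with regular data. The natural test of this hope is the viscosity solution of
$$u_t+H(t,x,\nabla u)=0,\qquad u(0,x)=g(x),\eqno(0.1)$$
which is the value of a control problem or of a differential game.

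Under the usual assumptions of strict convexity of $H$ in the gradient, the hope is justified. Solutions are semiconcave [4], so their gradients have bounded variation and are continuous almost everywhere. Finer results are in [2,14], and subanalyticity for analytic problems is proved in [19]. Without convexity the solution need not be given by classical characteristics [16]. It has been studied through its singular surfaces [11,13,8], in situations where it is piecewise smooth. Tran and Yu [18] recently found nowhere differentiable solutions of stationary equations $H(\nabla u)={\rm const}$. There a $C^\infty$ Hamiltonian is fitted to a function that is irregular from the start.

In this paper we show that (0.1) has no partial regularity even for algebraic data. {\sl In a sufficiently large dimension there are polynomials $H$ and $g$ with rational coefficients such that the Lipschitz viscosity solution of (0.1) satisfies
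$$\partial_C^{\,y}u(t,x)=[-1,1]$$
at every point of a nonempty open subset of its domain of determinacy} (Theorem 5.1). Here $y$ is one of the coordinates of $x$ and $\partial_C^{\,y}$ is the partial Clarke gradient. Thus a solution that is analytic for small times becomes, in a finite time, nowhere $C^1$ on an open set.

A $C^\infty$ Hamiltonian can contain an infinite list of instructions, one for each scale. A polynomial cannot, and its characteristics are analytic. So the infinitely many scales have to be produced by the singularities of the solution itself.

Let us explain how this happens. Suppose that $H$ is even in a momentum $q$ and that $u$ has a convex corner along the hyperplane $s=0$ of the conjugate variable. If the minimizing slope decreases fast enough with time, the trace of $u$ on this hyperplane solves the equation with Hamiltonian $\min_qH$. A concave corner gives $\max_qH$. Critical values of a polynomial need not be polynomial; for example
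$$\min_r\,(tr^2-2r\theta)=-\theta^2/t\qquad(t>0).$$
By combining corners of both kinds we obtain a trace that is transported by the singular field $\dot\omega=(3+i\kappa)\omega/t$, $\omega\in\mathbb{C}$. Its trajectories turn infinitely many times near $t=0$. We arrange that each turn replaces a function $F(y)$ exactly by the maximum of three translates of its graph, and that these infinitely many operations produce the required function.

Section 2 describes this function. Section 3 obtains it from an equation with a pole and with spline coefficients. Section 4 removes the pole and the splines. Section 5 concludes, using a general scheme given in the Appendix. Some ingredients have classical sources. Minimization over the normal slope appears in the theory of singular characteristics [13] and of junction conditions [10]. An inf-convolution followed by a sup-convolution is the device of Lasry and Lions [12]. Infinitely many turns in a finite time recall the Fuller phenomenon [20], where the Hamiltonian is not smooth.

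Note that our Hamiltonian depends on $t$ and $x$, and that we have not tried to reduce the dimension or the degree. We do not claim that the example is stable under perturbations.

\section{Preliminaries and Notations.}

For a vector, $|x|$ is the maximum norm; for a complex number it is the modulus. We put $\theta_+=\max(\theta,0)$. A function has {\sl slopes at most $L$} if it is $L$-Lipschitz in each space variable. All polynomials have rational coefficients. The letter $C$ denotes positive constants that may change from line to line.

For a Lipschitz function of one variable, $\partial_Cf(y)$ is the interval between the lower and the upper limits of $(f(y')-f(y''))/(y'-y'')$ as $y',y''\to y$. For several variables, $\partial_C^{\,y}f$ is contained in the projection of $\partial_Cf$ on the $y$-axis [5].

A large absolute constant $R$ is fixed in the Appendix. We call $\{|x|\le R,\ |p|\le5\}$ {\sl the box}. The {\sl truncation} $[H]$ of a Hamiltonian $H(t,x,p)$ is its composition with the coordinatewise projection of $(x,p)$ on the box.

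A continuous function $u$ is a {\sl subsolution} if $\varphi_t+H(t,x,\nabla\varphi)\le0$ at every point where a $C^1$ function $\varphi$ touches $u$ from above. Supersolutions are defined symmetrically, and a solution is both. Let $H$ be continuous, bounded and Lipschitz in $(x,p)$, as all our truncations are. We use the following standard facts [6,1].

\begin{enumerate}[a)]
\item For Lipschitz $g$ the problem (0.1) has a unique solution, and it is Lipschitz. Its slope in $x_i$ exceeds that of $g$ by at most $\int_0^t\sup|H_{x_i}|$.
\item A subsolution stays below a supersolution if this is so at the initial time and, in the case of a subdomain, on the lateral boundary. No growth condition is needed. If $|H_{p_i}|\le c$ for all $i$, no lateral condition is needed in the pyramid $|x|\le R-ct$.
\item Replacing $H$ by $\widetilde H$ changes the solution by at most $\int_0^t\sup|H-\widetilde H|$.
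\item Finite maxima and locally uniform limits of subsolutions are subsolutions. A variable whose momentum does not occur in $H$ may be treated as a parameter. If $H$ and $g$ are sums of terms in separate groups of variables, then so is the solution.
\end{enumerate}

For $T\ge0$ we put
$$Q_T(z)=\max_{|q|\le3}\,(qz-Tq^2/2).$$
Thus $Q_0(z)=3|z|$, and $Q_T(z)=z^2/2T$ for $|z|\le3T$, $T>0$. On an interval where a $C^1$ function $T(t)$ is positive, $Q_{T(t)}(z)$ is a $C^1$ solution of $u_t+\frac12\dot Tu_z^2=0$.

A {\sl corner} is a $3$-Lipschitz function $\phi$ on $\R$ with $2|s|\le\phi(s)\le3|s|$.

\section{A function with gradient $[-1,1]$.}

Let $1/2\le\lambda<1/\sqrt2$, and let $h_k=h_1\lambda^{k-1}$, $d_k=d_1\lambda^{2(k-1)}$ with $0<d_1<h_1$. Put $\ell=\sum_{k\ge1}h_k$. One may think of $h_k$ as a coin and of $h_k-d_k$ as the cost of using it.

\begin{Pro} Let $f$ be continuous, $f(0)=0$, $f(y)\le-|y|$, and let
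$$v(y)=\max_{j_k\in\{-1,0,1\}}\Big\{f\Big(y-\sum_kj_kh_k\Big)-\sum_k|j_k|(h_k-d_k)\Big\}.\eqno(2.1)$$
Then $\partial_Cv(y)=[-1,1]$ for every $y\in(-\ell,\ell)$.
\end{Pro}

\pf The maximum is attained by compactness. First let $f(y)=-|y|$. We claim that for $|y|\le\ell$ every optimal sequence satisfies $\sum j_kh_k=y$.

Suppose, for instance, that $\rho=y-\sum j_kh_k>0$. Raising a digit $j_k$ by one increases the cost by at most $h_k-d_k$. Hence $j_k=1$ whenever $h_k\le\rho$. Since $y\le\ell$, there is a last $k$ with $j_k<1$. Since $\lambda\ge1/2$, the greedy algorithm gives $h_k=\sum_{i\in S}h_i$ for a set $S$ of indices greater than $k$. Raise $j_k$ by one and replace the digits $j_i$, $i\in S$, by zero. This preserves $\rho$ and changes the cost by at most $\sum_Sd_i-d_k$. This number is negative, because $d_i/h_i$ is strictly decreasing. The claim follows.

Consequently, on $[-\ell,\ell]$ the function $v$ does not depend on $f$, is even and is $1$-Lipschitz.

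Let $I\subset(-\ell,\ell)$ be an open interval and $m\in\mathbb N$. Suppose that all optimal sequences of all $y\in I$ have $j_k\ge0$ for $k>m$. Then
$$y+v(y)=C(j_1,\dots,j_m)+\sum_{k>m}j_kd_k,\qquad j_k\in\{0,1\}\ \hbox{ for }k>m.$$
Since $\lambda^2<1/2$, the sums on the right form a set of measure zero, and each sum determines its digits. So the continuous function $y+v(y)$ is constant on $I$, and only finitely many sequences occur. This is impossible, since the sequence determines $y$.

Thus some $y\in I$ has an optimal sequence with $j_k=-1$, $k>m$. Replacing this digit by zero gives $v(y+h_k)-v(y)\ge h_k-d_k$. As $I$ and $m$ are arbitrary and $d_k/h_k\to0$, we have $1\in\partial_Cv$ everywhere. By evenness, also $-1\in\partial_Cv$. \eop

\section{An equation with a pole.}

\begin{Def} We denote by $\cal A$ the algebra of functions of $(t,x,p)$, $t\ge0$, generated by the polynomials and by the functions $\theta_+^5$, where $\theta$ is a polynomial in $(t,x)$.
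\end{Def}

By a {\sl spline} we mean a piecewise polynomial $C^5$ function on $\R$ of degree at most $11$ with finitely many rational knots. A primitive of $s_+^5(1-s)_+^5$ is a monotone step, so there are splines with any prescribed finite set of disjoint rational plateaus. A spline $\chi$ and its derivative are linear combinations of a polynomial and of powers $(s-a)_+^m$, $m\ge5$. Therefore, for every polynomial $\theta(t,x)$,
$$t^{11k}\chi(\theta/t^k)\in{\cal A},\qquad t^{10k}\chi'(\theta/t^k)\in{\cal A}.\eqno(3.1)$$

In this section $x=(\omega,y,z)$, with $\omega\in\mathbb C=\R^2$ and $y,z\in\R$.

\begin{Th} There exist a plane vector field $V(t,\omega)$ and a function $G(t,\omega,z,p_y,p_z)$, with $t^{67}V_1,\ t^{67}V_2,\ G\in\cal A$, having the following property. For every sufficiently small $\eps>0$ and every corner $\phi$, the problem
$$w_t+V\cdot\nabla_\omega w+G(t,\omega,z,w_y,w_z)=0,\qquad w(0)=\phi(z)-\phi(y)\eqno(3.2)$$
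has on $[0,\eps]\times\R^4$ a Lipschitz solution with slopes at most $4$, and:
\begin{enumerate}[i)]
\item For $t\le\eps$, the functions $V$ and $G$ do not change when $x$ is projected on $\{|x|\le R\}$. For $|p|\le5$, with $C$ independent of $\eps$ and $\phi$,
$$|V|\le Ct^2,\quad|V_t|\le Ct,\quad|\nabla_\omega V|\le C/t,\quad|\nabla_\omega G|\le Ct^{68},\quad|\nabla_\omega w|\le Ct^{69}.$$
\item On a nonempty open subset $\cal U$ of $\{|\omega|<1,\ |y|<1\}$ there is a function $v(\omega,y)$ with $\partial_C^{\,y}v\equiv[-1,1]$ such that, for all $z$,
$$v(\omega,y)+|z|\le w(\eps,\omega,y,z)\le v(\omega,y)+3|z|.$$
\end{enumerate}
\end{Th}

\pf Put $M=1000$, $\kappa=10M$, $\mu=e^{2\pi/\kappa}$ and $\Omega=\omega/t^3$. The number $\lambda=\mu^{-M}=e^{-\pi/5}$ lies in $[1/2,1/\sqrt2)$. Let
$$V=\chi(|\Omega|^2)\,(3+i\kappa)\,\omega/t,$$
where $\chi$ is a spline equal to $1$ on $[0,4]$ and to $0$ on $[9,\infty)$. In the region $|\Omega|\le2$ the trajectories are $\Omega(t)=\Omega_0t^{i\kappa}$. One turn multiplies $t$ by $\mu$.

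Fix $1<\eta_{-1}<\eta_0<\eta_1<\mu$. Choose splines $\alpha,\beta$ supported in $(1,\mu)$ such that:
\begin{itemize}
\item $|\alpha|\le1$, $|\alpha|\le\beta\le6$, and $\alpha\in\{-1,0,1\}$ outside ${\rm supp}\,\alpha'$;
\item $\alpha=j$ and $\beta=|j|$ on an open interval $I_j\ni\eta_j$, for $j=-1,0,1$;
\item $\beta=6$ on a neighborhood of ${\rm supp}\,\alpha'$.
\end{itemize}
Let $\chi_0(\Omega)$, $\chi_1(\Omega)$ be splines of $|\Omega-1|^2$ with values in $[0,1]$. We require that $\chi_0$ be positive exactly for $|\Omega-1|<1/2$ and equal to $1$ for $|\Omega-1|\le1/4$. We require that $\chi_1$ be positive exactly for $|\Omega-1|<\delta$.

If a trajectory crosses the last disc during $[t_1,t_2]$, then $t_1/t_2\to1$ as $\delta\to0$. We take $\delta<1/4$ so small that
$$[\eta_jt_1/t_2,\eta_j]\ \hbox{ lies in a fixed compact subset of }I_j,\eqno(3.3)$$
$$\beta=6\ \hbox{ on every interval }[\eta t_1/t_2,\eta]\hbox{ that meets }{\rm supp}\,\alpha'.\eqno(3.4)$$
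Put
$$T=t^{72}\chi_0(\Omega),\qquad\nu=t^{M-1}\chi_1(\Omega),\qquad\eta=\frac{2-|z|/t^{72}}{t},$$
$$G=\tfrac12\dot T\,p_z^2+\nu\,\big(\alpha(\eta)\,p_y+(1-t^M)\beta(\eta)\big),$$
where $\dot T=T_t+V\cdot\nabla_\omega T=O(t^{71})$.

Here $\alpha(\eta)$ is understood as the sum of the two expressions obtained by writing $z$ and $-z$ in place of $|z|$, and similarly for $\beta(\eta)$. For $t\le1$ this is the same function. Then (3.1) gives $t^{67}V_i\in\cal A$ and $G\in\cal A$, because $71\ge66$ and $M-1\ge66+11\cdot73$. The assertions of i) about $V$ and $G$ follow from the formulas.

For $\Omega_0\in\mathbb C$ let $W^{\Omega_0}(t,y,z)$ solve
$$W_t+[G](t,\Omega_0t^{3+i\kappa},z,W_y,W_z)=0\eqno(3.5)$$
with initial function $\phi(z)-\phi(y)$. For small $\eps$ its slopes are at most $4$, by a). By c),
$$|W^{\Omega_0}-W^{\Omega_0'}|\le Ct^{72}|\Omega_0-\Omega_0'|.$$
Define $w(t,\omega,\cdot)=W^{\Omega_0}(t,\cdot)$ with $\Omega_0=\omega t^{-3-i\kappa}$. Then $|\nabla_\omega w|\le Ct^{69}$. By this change of variables, $w$ solves (3.2) in the region $|\Omega|<2$. It also does so for $|\Omega|>3/2$, where $G=0$ and $w=w(0)$.

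To prove ii), fix $\Omega_0$ with $\big||\Omega_0|-1\big|<\delta$ and regard $T,\nu$ as functions of $t$. The set $\{T>0\}$ consists of one interval per turn, and $G=0$ outside it. Let $(a,b)\subset(0,\eps)$ be such an interval, and let $(t_1,t_2)\subset(a,b)$ be the part where $\nu>0$. Put
$$h(t)=\int_a^t\nu(\tau)\,d\tau,\qquad d(t)=\int_a^t\tau^M\nu(\tau)\,d\tau.$$

\begin{Le} Let $F$ be $3$-Lipschitz, and put
$$F_j(t,y)=F(y-jh(t))-|j|(h(t)-d(t)),\qquad\widehat F(y)=\max_{j=-1,0,1}F_j(b,y).$$
Suppose that a solution of (3.5) satisfies
$$F(y)+(2-t_1)|z|\le W(a,y,z)\le F(y)+3|z|.$$
Then, provided $\eps$ is small enough (independently of $F$ and of the turn),
$$\widehat F(y)+(2-\mu t_1)|z|\le W(b,y,z)\le\widehat F(y)+3|z|.$$
\end{Le}

\pf By d) it is enough to verify the barriers below for smooth $F$. Their slopes are at most $4$, so the truncation plays no role.

{\sl Upper bound.} On $[a,t_1]$ we have $W\le F+Q_T$. On $[t_1,t_2]$, where $T=t^{72}$, put $\xi=|z|/T$ and
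$$A(t,\xi)=\int_{t_1}^t\nu\,\alpha\Big(\frac{2-\xi}\tau\Big)d\tau,\qquad B(t,\xi)=\int_{t_1}^t\nu\,(1-\tau^M)\,\beta\Big(\frac{2-\xi}\tau\Big)d\tau.$$
Let $E=F(y-A)-B$ and $\overline W=E+Q_T(z)$. The functions $A,B,\alpha,\beta$ vanish unless $1<\xi<2$, and there $Q_T=z^2/2T$. A direct computation gives
$$\overline W_t+G(t,\omega,z,\overline W_y,\overline W_z)=\tfrac12\dot TE_z^2\ge0.$$
So $W\le\overline W$ at time $t_2$.

Fix $\xi$ and let $\tau$ run over $[t_1,t_2]$. If $(2-\xi)/\tau$ avoids ${\rm supp}\,\alpha'$, then at time $t_2$ we have $A=jh$ and $B\ge|j|(h-d)$ for some $j$. Otherwise (3.4) gives $B=6(h-d)\ge3h\ge3|A|$, so that $E\le F$. In both cases $E(t_2)\le\widehat F$. Hence $W\le\widehat F+Q_T$ on $[t_2,b]$, and $T(b)=0$.

{\sl Lower bound.} Fix $j$ and put
$$\xi_j=2-t_1\eta_j,\qquad Z=z-T\xi_j,\qquad\rho=t_1^{74},\qquad e(t)=24\,t_1^{M-1}(t-a).$$
Consider on $[a,b]$ the function
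$$\underline W=F_j(t,y)+\xi_jz-\tfrac12T\xi_j^2-e(t)\min(1,Z^2/\rho^2).$$
It is the maximum of two $C^1$ functions, and we check each of them where it is the larger one.

Let $|Z|\le\rho$. If $\nu\ne0$, then $\eta=\eta_jt_1/t+O(t_1)$ belongs to $I_j$ by (3.3). Therefore
$$\underline W_t+G=\frac{Z^2}{\rho^2}\Big(-\dot e+\frac{2\dot Te^2}{\rho^2}\Big)\le0,$$
since $\dot Te^2/\rho^2=O(t_1^{2M-77})$. Let $|Z|\ge\rho$. Then $\underline W_t+G\le-\dot e+12\nu\le0$, since $t\le\mu t_1$ and $\mu^M\le2$.

As $\xi_j\le2-t_1$, we have $\underline W\le W$ at time $a$, and hence at time $b$. The same is true with $-z$ in place of $z$. Thus
$$W(b,y,z)\ge F_j(b,y)+(\xi_j-e(b)/\rho)|z|.$$
Finally $e(b)/\rho=O(t_1^{M-74})\le(\mu-\eta_j)t_1$. \eop

We return to ii). Let $|\omega/\eps^3+1|<\delta/2$, so that $T(\eps)=0$ on the trajectory through $(\eps,\omega)$. Number the turns $k=1,2,\dots$ backwards from $\eps$. Consecutive turns differ by the dilation $t\to t/\mu$. Hence the corresponding values of $h(b)$ and $d(b)$ form sequences $h_k,d_k$ as in Section 2. The number $h_1$ is positive and continuous in $\omega$.

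Replace $G$ by zero before the turn $m$, and apply the lemma to the turns $m,m-1,\dots,1$. This is possible because $\mu t_1$ is the time $t_1$ of the following turn. By c) the replacement changes $W$ by an amount that tends to zero as $m\to\infty$. We obtain the inequalities of ii), with $v(\omega,\cdot)$ given by (2.1) and $f=-\phi$. Proposition 2.1 finishes the proof. \eop

\section{Elimination of the pole and of the splines.}

We now add pairs of variables $s_i,s_i'$ with momenta $q_i,q_i'$.

\begin{Def} A function $u(t,x,s,s')$ {\sl extends} a function $w(t,x)$ if, for $0\le t\le\eps$,
$$\sum_i\big(\tfrac12|s_i|-3|s_i'|\big)\le u-w\le\sum_i\big(3|s_i|-\tfrac12|s_i'|\big).$$
\end{Def}

This relation is transitive. Whenever we add variables, we add the sum $\sum_i(\phi(s_i)-\phi(s_i'))$ to the initial function.

\begin{Th} There exists a polynomial Hamiltonian $K$ such that, for every sufficiently small $\eps$ and every corner $\phi$, the solution of $u_t+[K]=0$ extends the function $w$ of Theorem 3.1.
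\end{Th}

The theorem follows from the next two lemmas.

\begin{Le} The assertion of Theorem 4.1 holds with some ${\cal H}\in\cal A$ in place of $K$.
\end{Le}

\pf Let $\gamma(q)=1-(q^2-2)^2$. Then $\gamma(1)=0$, $\gamma'(1)>0$ and $\gamma''(1)<0$. So the local inverse $\Gamma$ with $\Gamma(0)=1$ is increasing and strictly convex on some interval $[-r_0,r_0]$. On this interval
$$\Gamma(r)=\max_{m\in I}\,(mr-\Gamma^*(m)),$$
where $I=\Gamma'([-r_0,r_0])\subset(0,\infty)$ and $\Gamma^*$ is the Legendre transform.

We add two pairs of variables. Put $D=t^{67}$, $r_i=\gamma(q_i)+t$ and $r_i'=\gamma(q_i')+t$. Let $p=(p_1,p_2)$ be the momentum of $\omega$. Define
$${\cal H}=G+\sum_{i=1}^2\Big(D(r_i^2-r_i'^2)-2DV_i\,(r_i-r_i')+\tfrac12(r_i+r_i')p_i\Big)\in\cal A.$$
Completing the squares, we get
$${\cal H}=G+V\cdot p+D\sum_i\Big(r_i-V_i+\frac{p_i}{4D}\Big)^2-D\sum_i\Big(r_i'-V_i-\frac{p_i}{4D}\Big)^2.\eqno(4.1)$$
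Changing the sign of the unknown and exchanging $s$ with $s'$ preserves this form, with $G(p_y,p_z)$ replaced by $-G(-p_y,-p_z)$. We shall only use the equation (3.2), the bound on the slopes and Theorem 3.1 i). So it is enough to prove the lower inequality of Definition 4.1.

We construct a subsolution whose slopes near $s=0$ almost annihilate the first sum in (4.1). Let $B$ be a smooth concave nondecreasing function, equal to the identity on $[0,1]$ and constant on $[2,\infty)$. Put $b_i=t^3D\,B\big(|s_i|/(t^3D)\big)$. Then
$$b_i\le\min(|s_i|,2t^3D),\qquad|\partial_tb_i|\le Cb_i/t.$$
For $m\in I^2$ let $X_i=\omega_i-b_im_i/(4D)$, and put
\begin{align*}
\underline u={}&\max_{m\in I^2}\Big\{w(t,X,y,z)+\sum_ib_i\big(m_i(V_i(t,\omega)-t)-\Gamma^*(m_i)\big)\Big\}\\
&+\Gamma(-t)\sum_i(|s_i|-b_i)-3\sum_i|s_i'|.
\end{align*}
Recall that $|V|\le Ct^2$ and $|\nabla_\omega w|\le Ct^2D$. Hence $\underline u$ has slopes at most $4$ and is continuous up to $t=0$. At $t=0$ it equals $w(0)+\sum(|s_i|-3|s_i'|)$, which does not exceed the initial function.

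The choice $m_i=\Gamma'(-t)$ shows that
$$\underline u\ge\underline u|_{s_i=0}+(\Gamma(-t)-Ct^2)|s_i|\ge\underline u|_{s_i=0}+\tfrac12|s_i|.\eqno(4.2)$$
So the lemma will follow once we know that $\underline u$ is a subsolution.

Let $\varphi$ touch $\underline u$ from above at a point with $t>0$. By (4.2), $s_1,s_2\ne0$ at this point. Let $m$ be a maximizer. Subtract $\varphi$ from the expression defining $\underline u$, and regard the result as a function of $(t,X,y,z,s,m)$ with $s'$ frozen. It is the sum of $w(t,X,y,z)$ and a $C^1$ function, and it has a local maximum. Hence $w$ has a supergradient $(P_0,P,p_y,p_z)$ at $(t,X,y,z)$, and the first order conditions hold as if this were its derivative. By (3.2),
$$P_0+V(t,X)\cdot P+G(t,X,z,p_y,p_z)\le0.\eqno(4.3)$$

Put $\rho_i=V_i(t,\omega)-P_i/(4D)=O(t^2)$. By concavity, the condition in $m_i$ says that $m_i$ maximizes $m(\rho_i-t)-\Gamma^*(m)$ on $I$. The maximal value is $\Gamma(\rho_i-t)$. For the derivatives $p,q_i,\varphi_t$ of $\varphi$, the other conditions then read
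\begin{align*}
p={}&P+\sum_ib_im_i\nabla_\omega V_i,\\
|q_i|={}&B'\,\Gamma(\rho_i-t)+(1-B')\,\Gamma(-t),\\
\varphi_t={}&P_0+\sum_i\Big(b_im_i\Big(\partial_tV_i+\frac{67P_i}{4tD}-1\Big)-(|s_i|-b_i)\Gamma'(-t)\Big)\\
&+\sum_i\partial_tb_i\,\big(\Gamma(\rho_i-t)-\Gamma(-t)\big).
\end{align*}
Write $b=b_1+b_2$, $S=|s_1|+|s_2|$ and $m_0=\min I$. The third relation gives
$$\varphi_t\le P_0-m_0S+Ctb.$$
The first gives $|p-P|\le Cb/t$. Also $|X-\omega|\le Cb/D$. So (4.3) and Theorem 3.1 i) imply
$$P_0+V(t,\omega)\cdot p+G(t,\omega,z,p_y,p_z)\le Ctb.$$
The second relation shows that $r_i$ lies between $0$ and $\rho_i$, and that $r_i=\rho_i$ if $|s_i|\le t^3D$. In all cases $D(r_i-\rho_i)^2\le Ct|s_i|$. Moreover $|p-P|^2/D\le Cb^2/(t^2D)\le Ctb$. Hence the first sum in (4.1), with its factor $D$, is at most $CtS$.

Dropping the last term of (4.1), we obtain $\varphi_t+{\cal H}\le(Ct-m_0)S$. This is negative when $\eps$ is small. \eop

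\begin{Le} For every ${\cal H}\in\cal A$ there exist a polynomial $K$ and $\eps_0>0$ with the following property. If $\eps\le\eps_0$ and $U$ is a Lipschitz solution of $U_t+[{\cal H}]=0$, then the corresponding solution of $u_t+[K]=0$ extends $U$.
\end{Le}

\pf Write ${\cal H}=N(t,x,p,a^*)$, where $N$ is a polynomial and $a_i^*=-(\theta_i)_+^5$. Multiplying the $\theta_i$ by positive constants, we may assume that $|\theta_i|\le1/4$ for $0\le t\le1$, $|x|\le R$. Let
$$A(\theta,r)=r^2(r-\theta)^2-\theta^2(3\theta r^2-2r^3).$$
We have $A_r=2r(r-\theta)(2r-\theta+3\theta^2)$. For $|\theta|\le1/4$ the third root lies between $0$ and $\theta$. Hence $\min_rA=-\theta_+^5$, and this minimum is attained at $r=\theta_+$.

Add one pair of variables for each $\theta_i$, and put
$$a_i=A(\theta_i,q_i^2-1+\Lambda t),\qquad a_i'=A(\theta_i,q_i'^2-1+\Lambda t),$$
$$K=N(t,x,p,a)+\Lambda_0\sum_i(a_i-a_i').$$
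Here $\Lambda_0$ bounds all $|\partial N/\partial a_i|$ for $0\le t\le1$, for $(x,p)$ in the box, and for the $a_i$ in the range of $A$ on $\{|\theta|\le1/4,\ |r|\le26\}$. The constant $\Lambda\ge1$ will be chosen below, and $\eps_0=1/(2\Lambda)$.

From now on the $\theta_i$ are evaluated at the truncated $x$. Since $a_i\ge a_i^*$ and $a_i'\ge a_i^*$,
$$[{\cal H}]-\Lambda_0\sum(a_i'-a_i^*)\le[K]\le[{\cal H}]+2\Lambda_0\sum(a_i-a_i^*).\eqno(4.4)$$
The Lipschitz functions $\sigma_i=(1-\Lambda t+(\theta_i)_+)^{1/2}$ take values in $[1/2,2]$. We have $a_i=a_i^*$ when $|q_i|=\sigma_i$. Let $L$ be the Lipschitz constant of $[{\cal H}]$ in $p$. Choose $\Lambda$ so large that
$$\partial_t\sigma_i+L|\nabla\sigma_i|\le0\quad\hbox{almost everywhere}.\eqno(4.5)$$

We claim that $U+\sum(\sigma_i|s_i|-3|s_i'|)$ is a subsolution. Suppose first that the $\sigma_i$ are smooth. A test function $\varphi$ can touch from above only where all $s_i\ne0$, and there $|q_i|=\sigma_i$. By (4.4) and the equation for $U$,
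$$\varphi_t+[K]\le\sum_i|s_i|\,(\partial_t\sigma_i+L|\nabla\sigma_i|)\le0.$$
In general we mollify the $\sigma_i$. This preserves (4.5) and creates only a uniformly small error $a_i-a_i^*$, so we can pass to the limit.

In the same way $U+\sum(3|s_i|-\sigma_i|s_i'|)$ is a supersolution. The initial function lies between the two barriers, and the lemma follows. \eop

\section{The polynomial equation.}

\begin{Th} There exist $n\in\mathbb N$, numbers $c>0$ and $R>5c$, and polynomials $H(t,x,p)$, $g(x)$ with rational coefficients, $x,p\in\R^n$, with the following properties.
\begin{enumerate}[i)]
\item $|H_{p_i}|\le c$ for $0\le t\le5$, $|x|\le R$, $|p|\le5$. In the pyramid
$${\cal P}=\{0\le t\le5,\ |x|\le R-ct\}$$
the problem (0.1) has exactly one viscosity solution $u$ with slopes at most $5$.
\item There are a coordinate $y$ and a nonempty open set ${\cal O}\subset\cal P$ such that $\partial_C^{\,y}u=[-1,1]$ at every point of $\cal O$.
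\item Let $\cal O'$ be a nonempty open subset of $\cal O$, or of a section of $\cal O$ at a fixed time. On $\cal O'$ the function $u$ is not of class $C^1$, does not belong to $\Delta_{cm}$, is not subanalytic, and is not definable in any o-minimal expansion of the real field. Its gradient does not have bounded variation on $\cal O'$.
\end{enumerate}
\end{Th}

\pf Let $K_1=K$ be the polynomial of Theorem 4.1, in the variables $\omega,y,z,s_i,s_i'$. Put
$$K_2=\tfrac12\Big(p_z^2+\sum_iq_i^2-\sum_iq_i'^2\Big),\qquad K_0=\tfrac12p_y^2-K_2.$$
Take a rational $\eps<1$ small enough for Theorems 3.1, 4.1 and A.1. Let $S_j$ be the solution operator of $[K_j]$ from time $0$ to time $\eps$. With the functions $\phi_\tau$ of Lemma A.1, put
$$g_0=\phi_\eps(z)-\phi_\eps(y)+\sum_i\big(\phi_\eps(s_i)-\phi_\eps(s_i')\big).$$

The operator $S_0$ creates the corners. Indeed, the solution of $u_t-\frac12u_s^2=0$ starting from $\phi_\eps$ lies between $2|s|-2(\eps-t)$ and $Q_{\eps-t}(s)$. So at time $\eps$ it is a corner $\phi$. By d), $S_0g_0$ is the initial function of Theorem 4.1.

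By Theorems 3.1 and 4.1, for $(\omega,y)\in\cal U$,
$$|z|+\sum_i\big(\tfrac12|s_i|-3|s_i'|\big)\le S_1S_0g_0-v(\omega,y)\le3|z|+\sum_i\big(3|s_i|-\tfrac12|s_i'|\big).$$
For $S_2$ the variables $\omega,y$ are parameters. If $1/2\le a\le3$, the solution of $u_t+\frac12u_s^2=0$ starting from $a|s|$ equals $s^2/2\eps$ at time $\eps$ for $|s|\le\eps/2$. So the two bounds have the same image near the origin. Thus
$$S_2S_1S_0g_0=v(\omega,y)+\frac1{2\eps}\Big(z^2+\sum_is_i^2-\sum_is_i'^2\Big)\eqno(5.1)$$
for $(\omega,y)\in\cal U$ and $|z|,|s_i|,|s_i'|<\eps/2$.

Let $H$ be the polynomial given by Theorem A.1, which has one more variable $s$. Let $u$ solve $u_t+[H]=0$ with initial function $g_0+\phi_{576}(s)$. On $\{|x|\le R\}$ this initial function is a polynomial $g$. By a) the slopes of $u$ are at most $4$ for $t\le5$. So in $\cal P$ the truncation has no effect, and $u$ solves (0.1). Any solution in $\cal P$ with slopes at most $5$ solves the truncated equation, and it equals $u$ by b). This proves i).

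Assertion ii) follows from (5.1) and (A.1). The open set obtained lies in $\{4<t<5,\ |x|<1\}\subset\cal P$.

By ii), the Clarke gradient of $u$ on $\cal O'$ is nowhere a single point. This excludes $C^1$, and it excludes $\Delta_{cm}$ by [17, Theorem 3.1]. It also excludes subanalytic and definable functions, which are $C^1$ on a dense open set [7]. Finally, suppose that $u_y$ has bounded variation on $\cal O'$. Then this is so on almost every line parallel to the $y$-axis. On such a line $\partial_C^{\,y}u$ is a single point outside a countable set, contrary to ii). \eop

\begin{Rq}{\rm In the box we have
$$H(t,x,p)=\max_{|a|\le5}\ \min_{|b|\le c}\,\big(H(t,x,a)+b\cdot(p-a)\big).$$
By the representation theorem of [9], $u$ is therefore in $\cal P$, after reversal of time, the upper value of a differential game. Its dynamics is $\dot x=-b$, its control sets are cubes, and its running and terminal costs are polynomials. On $\cal O$ this value cannot be described by smooth pieces separated by singular surfaces.}
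\end{Rq}

\appendix
\setcounter{section}{1}\setcounter{Th}{0}\setcounter{Le}{0}
\section*{Appendix. Composition of polynomial evolutions.}

A polynomial Hamiltonian cannot be switched off on an interval of time. We show that one extra variable nevertheless allows us to run several polynomial equations one after another, and then to read the exact result on an open set.

\begin{Le} For rational $\tau$ with $0<3\tau<R$ there is an even $3$-Lipschitz function $\phi_\tau$, polynomial on $[-R,R]$, such that $2|s|-2\tau\le\phi_\tau(s)\le Q_\tau(s)$ on $\R$.
\end{Le}

\pf The two bounds meet only at $\pm2\tau$, where their second derivatives differ. Smooth their mean near $0$ and $\pm3\tau$. Approximate the result in $C^2[-R,R]$ by an even polynomial, and restore the value and the slope at $2\tau$ by adding a small term $a+bs^2$. Continue outside $[-R,R]$ with slopes $\pm5/2$. \eop

\begin{Th} There exist absolute constants $c$ and $R=5c+2000$ with the following property. Let $K_0,K_1,K_2$ be polynomials in $(t,x,p)$. Let $\eps>0$ be rational and sufficiently small, and let $S_j$ be the solution operator of $[K_j]$ from time $0$ to time $\eps$. Then there is a polynomial $H(t,x,s,p,q)$ such that:
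\begin{enumerate}[i)]
\item For $0\le t\le5$, in the box, the derivatives of $H$ in the momenta are at most $c$ in absolute value, and those in the positions are at most $1/5$.
\item For every Lipschitz $g_0$, the solution of $u_t+[H]=0$ with $u(0)=g_0(x)+\phi_{576}(s)$ satisfies
$$u(t,x,s)=S_2S_1S_0g_0(x)+U(t,s)+{\rm const}\eqno({\rm A}.1)$$
for all $x$ and all $(t,s)$ in a nonempty open subset of $(4,5)\times(-1,1)$, where $U$ is smooth.
\end{enumerate}
\end{Th}

\pf {\sl The Hamiltonian.} Put $T(t)=\prod_{j=1}^4(t-j)^2$, so that $T(0)=576$. Let $q_j=2-j/2$ for $j=0,1,2,3$. Choose an even polynomial $\nu$ with $\nu(q_j)=j+\frac12$ and $\nu'(q_j)=0$, and put
$$P(t,q)=(\nu(q)-t)^2+\Lambda\prod_{j=0}^3(q^2-q_j^2)^2.$$
Take $\Lambda$ so large that $P(t,q)\ge P(t,q_i)+(q-q_i)^2$ for $t\in[0,4]$ and $q\in[0,3]$, where $q_i$ is the node nearest to $q$. We have
$$P(t,q_i)-P(t,q_j)=(i-j)(i+j+1-2t).$$
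For $i\ne j$ this is at least a positive multiple of $T$ on $[j,j+1]$. Hence, for some $c_0>0$,
$$P(t,q)-P(t,q_j)\ge c_0T\,(|q|-q_j)^2\qquad(j\le t\le j+1,\ |q|\le3).\eqno({\rm A}.2)$$

Let $k(q)=(q^2-q_3^2)^2$. Choose a polynomial $e(t)$, positive on $[3,4]$, with $\int_j^{j+1}Te=0$ for $j=0,1,2$. To find it, approximate a continuous function with these properties and correct by a small quadratic polynomial. Put $E(t)=\int_0^tTe$. Then $E(4)>0$ and $|E|\le CT$ on $[0,3]$. Multiplying $e$ by a small constant, we get $|Ek''(q)|\le T/2$ for $t\in[0,3]$, $|q|\le3$. Define
$$H_0(t,q)=\tfrac12\dot Tq^2+TP(t,q)+\dot Ek(q),$$
$$\Phi(t,q)=\int_4^tH_0(\tau,q)\,d\tau,\qquad\Xi=s-\Phi_q(t,q).$$
Let $c$ be an integer not less than $1+\max|\partial_qH_0|$, the maximum being taken over $0\le t\le5$, $|q|\le5$.

The curve $s_j(t)=Tq_j+Ek'(q_j)$ is a characteristic of $H_0$ with slope $q_j$. It satisfies $s_j(j+1)=0$, so $|s_j|\le c$ on $[j,j+1]$. Along it $\Xi$ has the constant value $\Xi_j=E(4)k'(q_j)$. This value is nonzero for $j\le2$ and zero for $j=3$.

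By Hermite interpolation there are polynomials $\chi_i(\Xi,q)$, $i=0,1,2$, divisible by $\Xi^2$, such that $\chi_i=\delta_{ij}$ and $d\chi_i=0$ at the points $\pm(\Xi_j,q_j)$, $j=0,\dots,3$. Put
$$\tau_i(t)=\eps\int_i^tT^2\Big/\int_i^{i+1}T^2,\qquad H=H_0+\sum_{i=0}^2\chi_i(\Xi,q)\,\dot\tau_i\,K_i(\tau_i,x,p).$$
In the box $H-H_0$ is $O(\eps)$ together with its derivatives. This gives i).

Set $K_3=0$. For $t\in[j,j+1]$, $|q|\le5$ and either sign,
$$\big|[H]-H_0-\dot\tau_j[K_j](\tau_j,x,p)\big|\le C\eps T^2\min\big(1,(s\mp s_j)^2+(q\mp q_j)^2\big).\eqno({\rm A}.3)$$

{\sl The interval $[0,4]$.} Let $w(t,x)$ start from $g_0$ and solve, on each $[j,j+1]$,
$$w_t+\dot\tau_j[K_j](\tau_j,x,\nabla w)+TP(t,q_j)=0.$$
Then $W=w(4,\cdot)$ differs from $S_2S_1S_0g_0$ by a constant. Put $L=\frac12Tq^2+Ek(q)$ for $t\le3$, and $L=\frac12Tq^2$ for $3\le t\le4$. For noninteger $t$ the function $L$ is strictly convex in $q\in[-3,3]$. So
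$$\Psi(t,s)=\max_{|q|\le3}\,(qs-L(t,q))$$
is $C^1$ there. It equals $Q_{576}(s)$ at $t=0$ and $3|s|$ at $t=1,2,3,4$.

Put $q=\Psi_s$. By (A.2), and since $\dot Ek\ge0$ on $[3,4]$,
$$\Psi_t+H_0(t,q)-TP(t,q_j)\ge c_0T^2(|q|-q_j)^2.$$
If $|q|<3$, then $s=L_q(t,q)$ and $s_j=L_q(t,q_j)$, so $\big||s|-s_j\big|\le C\big||q|-q_j\big|$. If $|q|=3$, then $(|q|-q_j)^2\ge1$. In both cases the error (A.3) is absorbed for small $\eps$. So $w+\Psi$ is a supersolution, and $u\le w+\Psi$.

For the lower bound, put $m=\min(1,(s-s_j)^2)$ and consider on $[j,j+1]$ the function
$$w+q_js-L(t,q_j)-\sqrt\eps\,(t-j)\,m.\eqno({\rm A}.4)$$
On each of its two branches the slope $q$ in $s$ satisfies $(q-q_j)^2\le4\eps m$. Also
$$H_0(t,q)\le L_t(t,q_j)+TP(t,q_j)+\dot s_j(q-q_j)+C(q-q_j)^2.$$
The term $\dot s_j(q-q_j)$ cancels against the time derivative of $m$. With (A.3), the left side of the equation is at most $(C\eps-\sqrt\eps)m\le0$. So (A.4) is a subsolution, and so is its reflection in $s$.

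At $t=0$ these two functions lie below $u$, by Lemma A.1. At $t=j+1$ they give $u\ge w+(q_j-\sqrt\eps)|s|$. For $\sqrt\eps\le1/4$ this allows us to start the next interval. We arrive at
$$W(x)+\tfrac14|s|\le u(4,x,s)\le W(x)+3|s|.\eqno({\rm A}.5)$$

{\sl Times slightly greater than $4$.} Here $T\sim36(t-4)^2$. For $|q|\le5$ we have
$$[H]=\tfrac12\dot Tq^2+O(T),\qquad\Phi=\tfrac12Tq^2+O(T^{3/2}),$$
and the second relation may be differentiated in $q$. Put $U(t,s)=\max_{|q|\le5}(qs-\Phi(t,q))$. For $|s|\le4T$ this function is smooth, and
$$U=\frac{s^2}{2T}+O(T^{3/2}),\qquad U_s=\frac sT+O(T^{1/2}),\qquad U_{ss}=O(1/T).$$
Moreover $U_t+H_0(t,U_s)=0$, and $\Xi=0$ at $q=U_s$. As the $\chi_i$ are divisible by $\Xi^2$, the function $W+U$ is an exact solution in this region.

From (A.5) and the first relation above, comparison gives
$$u\le W+Q_T(s)+CT^{3/2},\qquad u\ge W+U-CT^{3/2}\ \hbox{ for }|s|\le T/4.\eqno({\rm A}.6)$$
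For the second inequality one uses the subsolutions $W+qs-\frac12Tq^2-C\int_4^tT$ with $|q|\le1/4$.

At $|s|=4T$ we have $s^2/2T-Q_T(s)=T/2$. So $u\le W+U$ there by (A.6), and hence in the whole region $|s|\le4T$.

For the opposite inequality let $\psi(q)=(|q|-\frac18)_+^2$. On $|s|\le T/4$ consider
$$\underline u=W+U-T^{5/4}\psi(U_s).$$
On the lateral boundary $\psi(U_s)\ge1/100$, so $\underline u\le u$ there by (A.6). The slope of $\underline u$ in $s$ differs from $U_s$ by an amount $\zeta$ with $\zeta^2\le CT^{1/2}\psi$. At this slope $|\Xi|\le CT|\zeta|$. The function $U_s$ is constant along the characteristics of $H_0$, and $|\partial_q^2H_0|\le C\dot T$. Therefore, for every value of $p$,
$$\underline u_t+[H]\le-\tfrac54\dot T\,T^{1/4}\psi+C\dot T\,T^{1/2}\psi\le0$$
when $t$ is close to $4$. Hence $\underline u\le u$.

It follows that $u=W+U$ for $|s|<T/10$ and small $t-4>0$. This is (A.1). \eop

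\begin{thebibliography}{99}
\bibitem{1} M. Bardi, I. Capuzzo-Dolcetta, {\sl Optimal Control and Viscosity Solutions of Hamilton--Jacobi--Bellman Equations}, Birkh\"auser, 1997.
\bibitem{2} S. Bianchini, C. De Lellis, R. Robyr, SBV regularity for Hamilton--Jacobi equations in $\R^n$, Arch. Ration. Mech. Anal. 200 (2011), 1003--1021.
\bibitem{3} J. M. Borwein, W. B. Moors, Essentially smooth Lipschitz functions, J. Funct. Anal. 149 (1997), 305--351.
\bibitem{4} P. Cannarsa, C. Sinestrari, {\sl Semiconcave Functions, Hamilton--Jacobi Equations, and Optimal Control}, Birkh\"auser, 2004.
\bibitem{5} F. H. Clarke, {\sl Optimization and Nonsmooth Analysis}, Wiley, 1983.
\bibitem{6} M. G. Crandall, P.-L. Lions, Viscosity solutions of Hamilton--Jacobi equations, Trans. Amer. Math. Soc. 277 (1983), 1--42.
\bibitem{7} L. van den Dries, C. Miller, Geometric categories and o-minimal structures, Duke Math. J. 84 (1996), 497--540.
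\bibitem{8} L. C. Evans, Envelopes and nonconvex Hamilton--Jacobi equations, Calc. Var. Partial Differential Equations 50 (2014), 257--282.
\bibitem{9} L. C. Evans, P. E. Souganidis, Differential games and representation formulas for solutions of Hamilton--Jacobi--Isaacs equations, Indiana Univ. Math. J. 33 (1984), 773--797.
\bibitem{10} C. Imbert, R. Monneau, Flux-limited solutions for quasi-convex Hamilton--Jacobi equations on networks, Ann. Sci. \'Ec. Norm. Sup\'er. 50 (2017), 357--448.
\bibitem{11} R. Isaacs, {\sl Differential Games}, Wiley, 1965.
\bibitem{12} J.-M. Lasry, P.-L. Lions, A remark on regularization in Hilbert spaces, Israel J. Math. 55 (1986), 257--266.
\bibitem{13} A. Melikyan, {\sl Generalized Characteristics of First Order PDEs}, Birkh\"auser, 1998.
\bibitem{14} A. C. G. Mennucci, Regularity and variationality of solutions to Hamilton--Jacobi equations. Part I: regularity, ESAIM Control Optim. Calc. Var. 10 (2004), 426--451.
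\bibitem{15} R. T. Rockafellar, Favorable classes of Lipschitz-continuous functions in subgradient optimization, in {\sl Progress in Nondifferentiable Optimization}, IIASA, 1982.
\bibitem{16} V. Roos, Non-existence of global characteristics for viscosity solutions, arXiv:1807.01038.
\bibitem{17} S. N. Samborski, Set-valued differentiation as an operator, arXiv:math/0509167.
\bibitem{18} H. V. Tran, Y. Yu, Pathological viscosity solutions of Hamilton--Jacobi equations, arXiv:2610.05736.
\bibitem{19} E. Tr\'elat, Global subanalytic solutions of Hamilton--Jacobi type equations, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 23 (2006), 363--387.
\bibitem{20} M. I. Zelikin, V. F. Borisov, {\sl Theory of Chattering Control}, Birkh\"auser, 1994.
\end{thebibliography}

\end{document}
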